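# Fast Exact Inference for Unbalanced and Overlapping Cardinality Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive Cardinality models place potentials on the number of active variables in each of several subsets of $D$ binary variables. Tarlow et al. (2012) compute exact marginals and samples in $\mathcal O(D\log^2 D)$ time when the subsets are nested and form a balanced tree. Their bound without balance is $\mathcal O(D^2)$, and they ask whether nestedness can be relaxed. We remove the balance assumption and replace nestedness by $\gamma$-acyclicity, which permits partial overlaps. Our algorithm is nearly linear in the length of the model description. It takes $\mathcal O(D\log^2 D)$ time for arbitrary potentials when the average variable lies in $\mathcal O(\log D)$ subsets. It takes the same time at any depth for quota, group sparsity and $P^n$ Potts potentials. We then show that $\gamma$-acyclicity is a sharp boundary: such a bound for any other overlap pattern would multiply matrices in nearly quadratic time. Finally, we identify the overlap patterns that allow polynomial time, and prove that for all others even approximate inference is W[1]-hard.

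## 1 Introduction

Exact inference in a graphical model is usually guaranteed by low tree-width. High order potentials violate this condition, but they can remain tractable when they have internal structure. A basic example is the cardinality potential, which depends on a set $s$ of binary variables only through the count $y(s)=\sum_{d\in s}y_d$. A family $\mathcal S$ of such sets defines the model

$$p(\boldsymbol y)=\frac1Z\prod_{s\in\mathcal S}f_s\big(y(s)\big),\qquad \boldsymbol y\in\{0,1\}^D,\quad f_s\ge0. \tag{1}$$

Tarlow et al. (2012) call this a *Recursive Cardinality* (RC) model when $\mathcal S$ is nested, meaning that no two of its sets partially overlap. They arrange the counts in a binary tree and compute sum-product messages by FFT. If the tree is balanced, all marginals and an exact sample cost $\mathcal O(D\log^2D)$ operations.

Both assumptions are restrictive. A hierarchy obtained by clustering need not be balanced, and constraints on running totals give a tree of depth $D$. In these cases the known bound is quadratic. As soon as two sets partially overlap, the algorithm does not apply.

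Our main result, Theorem 1, relaxes both assumptions together. For every $\gamma$-acyclic family, a class that strictly contains the nested families, exact inference takes

$$\mathcal O\big((D+M)\log^2D+N\log D\big)$$

operations. Here $N$ is the total size of the potentials given as full tables. The remaining potentials are constant except near the two ends of their support, and $M$ is the total length of these ends. Balanced RC models have $M=0$ and $N=\mathcal O(D\log D)$, so the earlier theorem is a special case. Hierarchies of quota, group sparsity or $P^n$ Potts potentials have $M,N=\mathcal O(D)$ at any depth, so their cost falls from $\mathcal O(D^2)$ to $\mathcal O(D\log^2D)$. The bound also holds for a pairwise tree of any shape with cardinality potentials on its subtrees.

We then ask how much further nestedness can be weakened. Consider conditions that, like nestedness, survive when a variable is replaced by a block of variables. Among these, $\gamma$-acyclicity is the weakest that allows nearly linear time, unless the matrix multiplication exponent $\omega$ equals 2 (Theorem 2). Bounded branch-width is the weakest that allows polynomial time, unless FPT = W[1] (Theorem 3). These results answer the question raised in Section 5.2 of Tarlow et al. (2012).

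## 2 Related Work

### 2.1 Summation Algorithms

The closest work is Tarlow et al. (2012), which builds on the divide-and-conquer reliability algorithm of Belfore (1995). We keep their representation by auxiliary counts. Thornton (2026) obtains the same runtime for signed counts on a dyadic tree, again a balanced and nested structure.

These algorithms and ours use convolution as a black box. The recent $\mathcal O(n(\log n)^{1-10^{-13}})$ Fourier transform (OpenAI, 2026a) therefore shortens one logarithmic factor in all of them. We state our bounds for the classical FFT.

### 2.2 Structural Restrictions

Cohen et al. (2013) show that counting constraints are tractable if the tree-width is bounded after merging variables that occur in the same constraints. Deep nested families already fail this condition. Cunningham and Geelen (2007) solve nonnegative integer programs of bounded branch-width in pseudopolynomial time, and the positive half of Theorem 3 is an adaptation of their dynamic program.

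Fomin et al. (2018) give lower bounds for the worst matrices of a given width. The negative half of Theorem 3 instead concerns *every* class of unbounded width. In this it resembles the tree-width results of Grohe (2007) and Chandrasekaran et al. (2008), and we follow their plan of embedding a hard problem in a grid minor.

## 3 Tools from Other Fields

Several ingredients come from outside machine learning. The notion of $\gamma$-acyclicity is due to Fagin (1983). Its description by incidence graphs comes from Ausiello et al. (1986) and Bandelt and Mulder (1986).

To advance a linear recurrence over many steps, one can treat the interior by a single FFT and recurse only near the boundary. This is programming-contest folklore for counting lattice paths under a staircase, and it appears in the stencil algorithms of Ahmad et al. (2021). Weighted splitting of heavy paths goes back to Sleator and Tarjan (1983). Fürer (2014) computes counting polynomials of unbalanced trees in $\mathcal O(D\log^2D)$ time, without potentials on intermediate counts. We combine these ideas so that they handle such potentials, overlapping sets and full tables with no additional logarithm.

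Finally, Section 6.2 cancels unwanted linear terms by tuning gains at intermediate nodes. In wireless communication this is known as interference neutralization (see Rankov & Wittneben, 2007).

## 4 Acyclic Cardinality Models

### 4.1 Model Structure

Throughout, $\mathcal S$ consists of distinct nonempty sets and contains all singletons, which carry the unary potentials. Its *incidence graph* joins variable $d$ to set $s$ when $d\in s$. A *domino* is a 6-cycle with one chord between opposite vertices. The family is **$\gamma$-acyclic** if its incidence graph has no induced domino and no induced cycle of length at least six.

A vertex is *pendant* if it has one neighbor, and two vertices are *twins* if they have the same neighbors. We use the following theorem of Bandelt and Mulder (1986). A connected bipartite graph has neither of the above induced subgraphs if and only if it can be reduced to one vertex by repeatedly deleting a pendant vertex or one of two twins.

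Such a *pruning sequence* is our input format, in the same way that a tree is the input format for RC models. It has length $\mathcal O(D)$ by Proposition 1 below. If the sets are given as membership lists, a pruning sequence can be found in time linear in their total length (Damiand et al., 2001).

Potentials are extended by zero to all integers, and each is given in one of two forms.

- A **tabulated** potential is an arbitrary table. All singletons are tabulated. We let $N=\sum|s|$ over the tabulated sets.
- A **plateau** with integer *anchors* $l,u$ and *margin* $m\ge1$ is a sequence that vanishes outside $[l-m,u+m]$ and is constant on $[l+m,u-m]$. Either interval may be empty. It is stored as its anchors, its constant, and its values within distance $m$ of an anchor. For input potentials, we assume that $l,u,m$ lie in $[0,|s|]$ and that the constant is nonnegative. We let $M$ be the sum of their margins.

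Any sequence supported on $[0,n]$, with $n\ge1$, is a plateau with anchors $0,0$ and margin $n$.

By *exact inference* we mean computing $Z$ and, when $Z>0$, computing the distribution of $y(s)$ for every tabulated $s$ and drawing one sample from $p$. This includes all single-variable marginals. As in the earlier work, we count exact arithmetic operations. Sampling also uses comparisons and uniform random reals. Logarithms are to base 2.

### 4.2 Example Models

**Overlapping sets.** Nested families are $\gamma$-acyclic. To prune one, work upward from the smallest sets: the remaining variables of a set are twins, and after they are merged the set is pendant. Non-nested examples include sets that share a common core and are otherwise disjoint, and sequences of windows in which only consecutive windows meet. Each region of these overlap patterns may carry its own nested hierarchy.

**Quotas.** The indicator of $l\le y(s)\le u$ is a plateau of margin 1.

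**Sparsity and smoothness.** A uniform potential with a spike at zero has margin 1. So does the $P^n$ Potts potential, which rewards the counts $0$ and $|s|$. These are the two applications of RC structure described in Section 4.2.2 of Tarlow et al. (2012). The robust $P^n$ potential (Kohli et al., 2009) is a plateau whose margin is its truncation parameter.

## 5 Fast Sum-Product Formulation

**Overview.** We first turn the pruning sequence into an expression built from convolutions and pointwise products. The intermediate messages in this expression can have total length $\Theta(D^2)$, so we cannot compute them all. Instead, we cross long paths by single convolutions, and resolve individual steps only for counts close to the end of a plateau.

**Theorem 1.** *For every $\gamma$-acyclic family, exact inference in model (1) can be done in $\mathcal O((D+M)\log^2D+N\log D)$ operations.*

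The proof occupies Sections 5.1 to 5.5.

### 5.1 Detailed Description

Components of the incidence graph are independent, so assume that it is connected. Pruning keeps it connected. When a single edge remains, we delete its set endpoint.

Every current vertex has a *scope*, which is a set of original variables, and a *message*, which is a sequence on $\mathbb Z$. The *size* of a message is the cardinality of its scope. Variable $d$ starts with scope $\{d\}$ and message $a_d=(1,1)$ on $\{0,1\}$. Set $s$ starts with message $g_s=f_s$, and its scope is always the union of the scopes of its neighbors. We maintain

$$Z=\sum_{\boldsymbol c}\ \prod_v a_v(c_v)\prod_s g_s\Big(\sum_{v\sim s}c_v\Big), \tag{2}$$

where $v$ and $s$ range over the current variable and set vertices. Each pruning step applies one of four rules.

- **R1. Twin variables $u,v$.** Unite their scopes, and use the convolution $a_u*a_v$ as the new message.
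- **R2. Set $s$ pendant at $v$.** Replace $a_v$ by the pointwise product $a_vg_s$.
- **R3. Twin sets $s,s'$.** Use $g_sg_{s'}$ as the new message.
- **R4. Variable $v$ pendant at $s$.** Replace $g_s(c)$ by $\sum_j a_v(j)g_s(c+j)$. This is convolution with the reflection of $a_v$.

Each message is used once, so the rules form an expression tree. A variable message of size $n$ is supported on $[0,n]$. Eq. (2) reads a set message of size $n$ only on $[0,n]$, so its other entries may be kept or discarded.

**Proposition 1.** *The rules preserve Eq. (2), so $Z$ is the sum of the entries of the final message. Moreover, $|\mathcal S|<2D$.*

*Proof.* R2 and R3 combine factors that have the same argument. In R1, the set factors depend on $c_u$ and $c_v$ only through their sum. In R4, $c_v$ occurs in just two factors and is summed out.

For the second claim, follow $f_s$ up the expression. The inputs and output of R2 or R3 all have the same scope. Hence $s$ is either the scope of the final message or the scope of one of the two inputs of an R1 or R4 step. There are $D-1$ such steps. □

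Applying the rules directly, without FFTs, costs $\mathcal O(D^2)$. Thus the earlier worst-case bound also extends to $\gamma$-acyclic families.

### 5.2 Messages Along a Path

Two closure properties follow from the definition of a plateau.

- A product of plateaus is a plateau, with the largest lower anchor, the smallest upper anchor and the largest margin.
- Convolving a plateau with a kernel supported on $[-w,w]$ keeps the anchors and increases the margin by $w$.

For positive integer weights $w_1,\dots,w_h$, write

$$W=\sum_iw_i,\qquad H=\sum_iw_i\log\frac{2W}{w_i}.$$

**Proposition 2.** *Let each of $T_1,\dots,T_h$ be either convolution with a given kernel supported on $[-w_i,w_i]$, or multiplication by a given plateau of margin $w_i$. Suppose $T_1$ is a multiplication, and let $\mathbf 1$ be the all-ones sequence. Then $T_h\cdots T_1\mathbf 1$ is a plateau of margin $W$, and it can be computed in $\mathcal O(H\log 2W)$ operations.*

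*Proof.* For a consecutive block $B$ of operations, let $T_B$ be their composition and $W_B$ their total weight. Let $l_B$ be the largest lower anchor and $u_B$ the smallest upper anchor in $B$. Let $\kappa_B$ be the convolution of the kernels in $B$, multiplied by the constants of the plateaus in $B$. Define the *edge* and the *interior* of $B$ by

$$E_B=[l_B-W_B,\,l_B+W_B]\cup[u_B-W_B,\,u_B+W_B],$$
$$I_B=\{c:\ l_B+W_B<c<u_B-W_B\}.$$

If $B$ has no multiplication, set $E_B=\emptyset$ and $I_B=\mathbb Z$.

Apply $B$ to a unit impulse at $c$. Just before a multiplication $T_i$, the result is supported within distance $W_B-w_i$ of $c$. If $c\in I_B$, it therefore meets only the constant part of each plateau. If $c\notin I_B\cup E_B$, then $c<l_B-W_B$ or $c>u_B+W_B$, and the plateau attaining that anchor annihilates it. By linearity, for any finitely supported $v$,

$$T_Bv=\kappa_B*(v|_{I_B})+T_B(v|_{E_B}), \tag{3}$$

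where $v|_X$ denotes $v$ with its entries outside $X$ set to zero.

Split the full sequence recursively at weighted medians. That is, write each block as $B=(B',i,B'')$ with $W_{B'},W_{B''}\le W_B/2$. Operation $i$ lies in at most $\log(2W/w_i)$ blocks, so $\sum_BW_B\le H$. Compute the anchors and $\kappa_B$ from the bottom up, at cost $\mathcal O(W_B\log2W)$ per block.

Next we give a recursive procedure that computes $T_Bv$ for $v$ supported on $E_B$. It applies $T_{B'}$, $T_i$ and $T_{B''}$ in turn. For each of $B'$ and $B''$ it uses Eq. (3), which requires a convolution and at most one recursive call. Every intermediate sequence is supported within distance $W_B$ of $E_B$, and so on two intervals of length $\mathcal O(W_B)$. The cost outside the recursive calls is therefore $\mathcal O(W_B\log2W)$. Both intervals are handled in the same call, so each block is called at most once. The total cost is $\mathcal O(H\log2W)$.

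Finally, let $B$ be the full sequence. By the closure properties, $T_B\mathbf 1$ is a plateau with anchors $l_B,u_B$, margin $W$ and constant $\sum_c\kappa_B(c)$. Its values on $E_B$ depend only on input entries within distance $W$ of $E_B$. We obtain them by applying Eq. (3) and the procedure to the indicator of that neighborhood. □

### 5.3 Messages Through a Tree

We consider two kinds of expression tree. In both, the leaves and unary nodes are called *inputs*, and input $i$ has a weight $w_i$.

| | Leaves | Unary nodes | Binary nodes |
|---|---|---|---|
| Variable tree | sequence supported on $[0,w_i]$ | multiply by a plateau of margin $w_i$ | convolution |
| Set tree | plateau of margin $w_i$ | convolve with a kernel on $[-w_i,w_i]$ | pointwise product |

**Proposition 3.** *A tree of either kind, of any shape, can be evaluated in $\mathcal O(H\log2W)$ operations, where $W$ and $H$ are formed from its input weights.*

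*Proof.* Give each subtree the total weight of its inputs. A subtree of weight $W'$ evaluates to a sequence on $[0,W']$ in a variable tree, and to a plateau of margin $W'$ in a set tree.

Walk from the root to a leaf, taking the heavier child at each binary node. Recursively evaluate the subtrees that hang off this path. The path is then an instance of Proposition 2 with total weight $W$. Its first operation is multiplication by the leaf, and each hanging subtree supplies one kernel or one plateau.

Let $H_{\rm path}$ be the value of $H$ for this instance. We show by induction that the sum of $H_{\rm path}$ over the whole recursion is at most $2H$. An input on the path contributes $w_i\log(2W/w_i)$. A hanging subtree has weight $W'\le W/2$, so it contributes $W'\log(2W/W')\le2W'\log(W/W')$. Together with its own recursion, it accounts for at most

$$2W'\log\frac W{W'}+2\sum_iw_i\log\frac{2W'}{w_i}=2\sum_iw_i\log\frac{2W}{w_i},$$

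where the sums run over its inputs. Adding these contributions proves the claim. □

### 5.4 Asymptotics

We now cut the expression of Section 5.1 into trees of these two kinds. The cuts are chosen so that full tables pay only one logarithm.

Call a set message *long* if it is a tabulated potential, or is produced by R3 or R4 from a long message. Label it with one tabulated set $s$ from which it arose in this way. Its size is then at most $|s|$.

Call a step *direct* if it is R2 with a long message, or R3 with two long messages. We perform direct steps entry by entry on $[0,n]$, where $n$ is the size of the messages. Each direct step permanently removes one label, so these sizes sum to at most $N$.

Cut the expression at three kinds of places:

1. at every direct step, whose output becomes a leaf;
2. at the set input of every other R2 step, which makes that step a unary node;
3. at the variable input of every R4 step, which makes that step a unary node.

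The pieces are variable trees and set trees, and we evaluate them from the bottom up using Proposition 3. It remains to bound the sum of $H$ over the pieces.

**Plateau leaves and unary nodes.** The original plateaus have total weight $M$. An R4 kernel is weighted by its size. The scopes of these kernels are disjoint, so their total weight is at most $D$. The multiplier in a non-direct R2 step is the value of a set tree with no long leaf, and its margin is the weight of that tree. These margins therefore sum to at most $M+D$. Altogether, the inputs in this group have weight at most $2(D+M)$.

**Other leaves.** The remaining inputs are the leaves of variable trees and the long leaves of set trees. We weight each by its size. Each is an original variable, a tabulated potential or the output of a direct step, so their total weight is at most $D+2N$.

By Proposition 1, $M,N\le2D^2$. Hence $\log2W=\mathcal O(\log D)$ in every piece, and the first group contributes $\mathcal O((D+M)\log D)$ to $\sum H$.

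For the second group, consider a piece in which these leaves have weights $n_i$ with sum $n>0$. They contribute

$$\sum_in_i\log\frac{2W}{n_i}=n+n\log\frac Wn+\sum_in_i\log\frac n{n_i}. \tag{4}$$

Over all pieces, the first term sums to at most $D+2N$. The second is at most $2(W-n)$, so it sums to at most $4(D+M)$.

The third term vanishes in a set tree, because two long leaves would meet at a direct step. In a variable tree, the scopes of the leaves partition the scope of the root. Charge $\log(n/n_i)$ to each original variable in the scope of leaf $i$. The pieces that charge a given variable form a chain joined by direct R2 steps, and the root scope of each is a leaf scope of the next. The charges to that variable thus telescope to at most $\log D$.

It follows that $\sum H=\mathcal O((D+M)\log D+N)$. Multiplying by $\mathcal O(\log D)$ gives the bound of Theorem 1 for computing $Z$.

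### 5.5 Marginals and Joint Samples

**Computing marginals.** The sequence of operations depends only on the structure, the anchors and the margins. It is therefore an arithmetic circuit for $Z$ in the table entries. Reverse differentiation gives all partial derivatives at a constant multiple of the cost (Baur & Strassen, 1983). As in Darwiche (2003), we then use

$$p\big(y(s)=c\big)=\frac{f_s(c)}Z\,\frac{\partial Z}{\partial f_s(c)}.$$

**Drawing a joint sample.** Regard each FFT convolution as a single array operation. The algorithm then only selects entries of nonnegative arrays, adds them, multiplies them and convolves them.

The two operands of every product or convolution depend on disjoint sets of initial messages. This is clear for direct steps and for the construction of $\kappa_B$. When $\kappa_B$ or $T_i$ is applied to a sequence in Proposition 2, that sequence depends only on earlier operations of the path.

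For the analysis, replace each initial message $a_d$ by $(1,x_d)$ with an indeterminate $x_d$. Every stored entry becomes a polynomial with nonnegative coefficients. The algorithm has computed its value at $\boldsymbol x=\mathbf 1$, and the output polynomial is $Z\sum_{\boldsymbol y}p(\boldsymbol y)\prod_dx_d^{y_d}$.

Trace backward from the output. At a sum, choose one summand in proportion to its value. At a product, follow both factors. At entry $c$ of a convolution $a*b$, choose $j$ in proportion to $a(j)b(c-j)$ and follow both entries. Stop at initial messages and constants, and set $y_d=1$ exactly when $x_d$ is reached.

By induction, the trace from any positive entry returns each monomial with probability proportional to its coefficient. Thus $\boldsymbol y\sim p$. By disjointness, each array that depends on an initial message is visited at most once. A visit costs no more than computing that array did. This completes the proof of Theorem 1. □

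### 5.6 Extension to Pairwise Trees

Balance is also unnecessary when the model has tree-structured pairwise potentials.

**Corollary 1.** *Let $\mathcal E$ be any rooted tree on the variables. Suppose every non-singleton set in $\mathcal S$ consists of a vertex and all its descendants. Then the bound of Theorem 1 holds for*

$$p(\boldsymbol y)\propto\prod_{(d,d')\in\mathcal E}\theta_{dd'}(y_d,y_{d'})\prod_{s\in\mathcal S}f_s\big(y(s)\big),\qquad\theta_{dd'}\ge0.$$

*Proof.* The message at $d$ is a pair of sequences $(\mu_0,\mu_1)$ indexed by $y_d$. Initially $\mu_b$ is the unit impulse at $b$, multiplied by the unary potential. A child $d'$ with completed message $\nu$ is attached by

$$\mu_b\leftarrow\mu_b*\sum_{b'}\theta_{dd'}(b,b')\,\nu_{b'}.$$

After the last child is attached, we multiply by the potential of the subtree, if there is one.

With either argument fixed, attachment is convolution with a $2\times2$ matrix kernel. Eq. (3) and the recursive procedure use only bounds on supports and the fact that scalar constants commute with kernels. They remain valid when matrix kernels are multiplied in order. To evaluate a path, we apply Eq. (3) directly to the pair of sequences at its leaf.

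The expression therefore consists of variable trees joined by direct steps, and Sections 5.3 to 5.5 apply with constant overhead. □

## 6 Limits of Tractability

A *refinement* of $\mathcal S$ replaces each variable by a nonempty block of variables, replaces each set by the union of its blocks, and adds the new singletons. Each block is then a member of the family, as the image of an old singleton. Refinement changes the sizes of the sets but keeps their overlap pattern. It preserves nestedness, and it preserves $\gamma$-acyclicity because it only adds twins and pendant vertices.

### 6.1 Nearly Linear Time

**Theorem 2.** *Fix any family $\mathcal S$ that is not $\gamma$-acyclic. Suppose that on its refinements, with all potentials tabulated, $Z$ has arithmetic circuits of size $D\log^{\mathcal O(1)}D$. Then $n\times n$ matrices can be multiplied by circuits of size $n^2\log^{\mathcal O(1)}n$. Similarly, size $\mathcal O(D^\alpha)$ with $\alpha\ge1$ implies $\omega\le2\alpha$.*

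These refinements have $N=\mathcal O(D)$, so extending the circuits of Theorem 1 to them would give $\omega=2$. Any exponent below $9/8$ would already improve the recent bound $\omega\le9/4$ (OpenAI, 2026b).

*Proof.* Let $P,Q,R$ be $n\times n$ matrices indexed from 0, and let $J=2n^2$. Use blocks of size $2J$, so that $D=\mathcal O(n^2)$. Give the new singletons potential 1, and divide entry $c$ of each block table by $\binom{2J}{c}$. The block counts $c_d$ then act as integer variables in $[0,2J]$ without multiplicities.

For $0\le i,j,k<n$, define

$$\phi_1(i)=i,\qquad\phi_2(j)=2nj,\qquad\phi_3(k)=(2n+1)k.$$

These values lie in $[0,J]$. In base $2n$, with the low digit first, their digit vectors are $i(1,0)$, $j(0,1)$ and $k(1,1)$. In the sum or difference of two of them, the low digit ranges over fewer than $2n$ consecutive integers, so the value determines both digits. Any two of the three directions are linearly independent, so the value also determines both indices.

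Choose an induced domino or an induced cycle of length at least six. Force the counts of all blocks outside it to zero, and let all unspecified factors be 1.

*Cycle.* The variables are $1,\dots,h$ with $h\ge3$, and the sets meet them in $\{1,2\},\{2,3\},\dots,\{h,1\}$. Use the block tables to require that $c_1,c_2,c_3$ have the forms $\phi_1(i),\phi_2(j),\phi_3(k)$. For $3\le a<h$, require $c_a+c_{a+1}=J$. Then $c_h$ equals $\phi_3(k)$ or $J-\phi_3(k)$, according to the parity of $h$. The counts $c_1+c_2$, $c_2+c_3$ and $c_h+c_1$ determine $(i,j)$, $(j,k)$ and $(k,i)$. Give them the weights $P_{ij}$, $Q_{jk}$ and $R_{ki}$.

*Domino.* The variables are $1,2,3$, and the sets meet them in $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$. Require the forms

$$c_1=\phi_1(i),\qquad c_1+c_2=J+\phi_2(j),\qquad c_1+c_2+c_3=2J+\phi_3(k).$$

Each triple $(i,j,k)$ has exactly one solution in $[0,2J]^3$. The counts $c_2$, $c_3$ and $c_2+c_3$ determine $(i,j)$, $(j,k)$ and $(k,i)$. Again give them the weights $P_{ij}$, $Q_{jk}$ and $R_{ki}$.

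In both cases $Z=\operatorname{tr}(PQR)$. Its derivatives with respect to $R$ are the entries of $PQ$, and they can all be computed at a constant multiple of the cost of $Z$ (Baur & Strassen, 1983). □

### 6.2 Polynomial Time

Identify each set with its indicator vector. For $X\subseteq\mathcal S$, let

$$U_X=\operatorname{span}X\cap\operatorname{span}(\mathcal S\setminus X).$$

A *branch decomposition* is a tree of maximum degree three with leaf set $\mathcal S$. Each edge splits the leaves into some $X$ and its complement. The *width* of $\mathcal S$ is the minimum, over decompositions, of the largest $\dim U_X$. Spans are over $\mathbb Q$ unless stated otherwise. Up to an additive 1, this is the branch-width of the matroid of indicator vectors.

**Theorem 3.** *Let $\mathcal C$ be a recursively enumerable class of families that is closed under refinement.*

*(a) If $\mathcal C$ has bounded width, exact inference on $\mathcal C$ takes polynomially many operations.*

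*(b) Otherwise, given an $n$-vertex graph and an integer $k$, one can construct a model on a family in $\mathcal C$, with $0/1$ tables, such that $Z>0$ if and only if the graph has a $k$-clique. The construction takes time $g(k)\,n^{\mathcal O(1)}$ for a computable $g$. Hence $Z$ cannot be approximated within any factor in polynomial time unless FPT = W[1].*

We first compare fields. Let $A$ be the incidence matrix, with rows indexed by $\mathcal S$. Let $Y$ be the set of variables whose singletons lie in $X$. Eliminating the singleton rows shows that, over any field,

$$\dim U_X=\operatorname{rank}A[X,\overline Y]+\operatorname{rank}A[\mathcal S\setminus X,Y].$$

Reduction modulo a prime cannot increase these ranks. Conversely, a $0/1$ matrix of rank $\rho$ over $\mathbb F_2$ has at most $2^\rho$ distinct rows, so its rational rank is at most $2^\rho$. Unbounded width over $\mathbb Q$ therefore implies unbounded width over $\mathbb F_2$.

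*Proof of (a).* A decomposition of bounded width $r$ can be found in polynomial time (Oum & Seymour, 2006). Root it, and work modulo a prime $q$ with $D<q\le2D$, extending each table by zero to $\mathbb F_q$. Then $Z=\sum_\varphi\prod_sf_s(\varphi(s))$, where $\varphi$ ranges over the linear functionals on $\mathbb F_q^D$.

For the set $X$ of leaves below a node and a functional $\psi$ on $U_X$, let $\mu_X(\psi)$ be the sum of $\prod_{s\in X}f_s(\varphi(s))$ over all extensions $\varphi$ of $\psi$ to $\operatorname{span}X$. If the children are $X_1$ and $X_2$, then

$$\operatorname{span}X_1\cap\operatorname{span}X_2=U_{X_1}\cap U_{X_2},\qquad U_X\subseteq U_{X_1}+U_{X_2}.$$

So each pair $(\psi_1,\psi_2)$ that agrees on the intersection determines one $\psi$, and contributes $\mu_{X_1}(\psi_1)\mu_{X_2}(\psi_2)$ to $\mu_X(\psi)$. There are at most $q^{2r}$ pairs, and the value at the root is $Z$. Marginals and samples follow as in Section 5.5. □

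For (b), we use the grid theorem of Geelen et al. (2007): for each grid $\Gamma$, every binary matroid of sufficiently large branch-width has the cycle matroid of $\Gamma$ as a minor. This gives control only over the parities of counts. The next proposition passes to larger moduli, at the price of even error terms that we will have to cancel.

For $F,I,O\subseteq\mathcal S$, say that $F$ *implements* a matrix $G$ from $I$ to $O$ modulo $q$ if

$$\big\{((Ax)_I,(Ax)_O):\ (Ax)_F=0\big\}=\big\{(v,Gv):\ v\in\mathbb Z_q^I\big\},$$

where $x$ ranges over vectors with entries in $\mathbb Z_q$.

**Proposition 4.** *Suppose $F$ implements $G$ from $I$ to $O$ modulo 2, and let $q\ge2$ be a power of 2. Then some $F^*\subseteq\mathcal S$ implements, from $I$ to $O$ modulo $q$, a matrix $G^*\equiv G\pmod2$.*

*Proof.* Let $F'\subseteq F$ be a basis of $\operatorname{span}F$ over $\mathbb F_2$. Since $v$ is unrestricted, the rows in $F'\cup I$ are independent over $\mathbb F_2$. Extend them to a basis by a set $F''$ of singletons, and put $F^*=F'\cup F''$.

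The rows in $F^*\cup I$ have odd determinant. Thus each $v\in\mathbb Z_q^I$ determines, linearly, a unique $x$ with $(Ax)_{F^*}=0$ and $(Ax)_I=v$. Define $G^*v=(Ax)_O$. Modulo 2 this $x$ satisfies $(Ax)_F=0$, so $G^*v\equiv Gv$. □

*Proof of (b).* Assume $n,k\ge2$, and number the vertices of the graph $0,\dots,n-1$. Let $L=\binom k2$, and let $\Gamma$ be the grid with rows $0,\dots,k+1$ and columns $0,\dots,L$. Enumerate $\mathcal C$ until reaching a family $\mathcal S$ whose binary matroid has the cycle matroid of $\Gamma$ as a minor. This search, and the number $t$ of variables of $\mathcal S$, depend only on $k$.

Identify the edges of $\Gamma$ with the corresponding members of $\mathcal S$, and let $C$ be the contracted set. The cocycle space of a binary matroid is determined by the matroid. Hence, as $x\in\mathbb F_2^t$ ranges over the solutions of $(Ax)_C=0$, the values of $Ax$ on the edges range over the cut space of $\Gamma$. These are the labelings $uv\mapsto\pi(u)+\pi(v)$, for arbitrary $\pi:V(\Gamma)\to\mathbb F_2$.

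*Step 1: two linear maps.* Let $e_{ij}$ be the edge from $(i-1,j)$ to $(i,j)$. For $1\le i\le k$ and $1\le j\le L$, call $e_{i0}$ a *source*, $e_{ij}$ a *relay*, and $e_{k+1,j}$ a *sink*.

First set $C$ and all horizontal edges to zero. Then $\pi$ is constant on each row. This implements, modulo 2, the map that copies source $i$ to all the relays $e_{ij}$.

Alternatively, set to zero $C$ and the edges along the top row, the bottom row and column 0. Then $\pi$ is constant on these three sides and free elsewhere. This implements the map from relays to sinks in which sink $j$ is the sum of the relays in column $j$.

Let $q$ be the power of 2 with $n^2\le q<2n^2$. Proposition 4 lifts the two maps to matrices $G_1,G_2$ modulo $q$, implemented by sets $F_1,F_2$.

*Step 2: canceling the errors.* Give each relay a gain $\tau_{ij}\in\mathbb Z_q$. The map

$$\tau\mapsto G_2\operatorname{diag}(\tau)\,G_1$$

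is linear from $\mathbb Z_q^{kL}$ to the $L\times k$ matrices. Modulo 2, entry $(j,i)$ of the image equals $\tau_{ij}$. The map therefore has odd determinant and is invertible modulo $q$.

Index the sinks by the pairs $1\le a<b\le k$. By invertibility, we can solve for $\tau$ so that the composite matrix sends $v$ to $v_a+nv_b$ at sink $(a,b)$.

*Step 3: constraints.* Take two vectors $x,x'\in\mathbb Z_q^t$, and write $\alpha=Ax$ and $\beta=Ax'$. Require that

- $\alpha_s=0$ on $F_1$, and $\beta_s=0$ on $F_2$;
- $\alpha_s\in\{0,\dots,n-1\}$ at each source;
- $\beta_s=\tau_s\alpha_s$ at each relay;
- $\beta_s\in\{u+nu':u,u'\text{ adjacent in the graph}\}$ at each sink.

For any source values $v_1,\dots,v_k$, the first and third requirements can be met, and they force the value $v_a+nv_b$ at sink $(a,b)$. All the requirements can therefore be met exactly when the graph has a $k$-clique.

*Step 4: encoding by counts.* Replace each variable by a block of size $tq^2$. Allow block $d$ only the counts $x_d+tq\,x'_d$ with $0\le x_d,x'_d<q$. The count of a set $s$ is then

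$$\sum_{d\in s}x_d+tq\sum_{d\in s}x'_d.$$

The first sum is less than $tq$, so the count determines both $\alpha_s$ and $\beta_s$. All the requirements at $s$ can thus be written as one $0/1$ cardinality potential. The new singletons receive potential 1. This refinement belongs to $\mathcal C$ and has $t^2q^2<4t^2n^4$ variables. □

The construction also rules out approximate sampling, even with strictly positive potentials. Replace each zero table entry by $2^{-D-2}$. If a clique exists, a sample satisfies all the requirements with probability at least $4/5$. A polynomial-time sampler with total variation error at most $1/2$ would therefore give a randomized fixed-parameter algorithm for $k$-clique.

## 7 Discussion

Fast exact inference with cardinality potentials requires neither balance nor nestedness. On every $\gamma$-acyclic family, the cost is within a factor $\mathcal O(\log^2D)$ of the length of the input. A deep hierarchy of full tables still costs quadratic time, but only because it has quadratically many parameters.

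We have not reduced the $\mathcal O(D\log^2D)$ cost of a balanced model with full tables. Our bounds also assume exact arithmetic, and we have not studied floating-point behavior. The lower bounds concern arbitrary tables and classes closed under refinement. They leave room for algorithms that exploit small sets, as Corollary 1 does, or special potentials. A natural next case is a deep hierarchy whose potentials have a few breakpoints far from the ends of their support.
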